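# Balancing Many Objectives with Finite Data: Optimal Sample Sizes for Score-Based Pareto Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with several objectives can predict one score per objective and select everyone whose weighted score is nonnegative. Rolf et al. (2020) showed that, for two objectives and a known population distribution, suitably corrected scores make these threshold policies Pareto optimal. We prove a finite-sample version for any number $k$ of objectives, with sample sizes that are optimal up to logarithmic factors.

Against a policy class of VC dimension $d\ge\log_2k$, learning deterministic scores whose threshold policies are $\varepsilon$-optimal for all trade-offs takes
$$\widetilde\Theta\big(d/\varepsilon^2+\min\{k/\varepsilon^2,\ 1/\varepsilon^4\}\big)$$
samples. If the scores must also predict the frontier they attain, the answer becomes
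$$\widetilde\Theta\big(d/\varepsilon^2+\min\{k/\varepsilon^2,\ \sqrt k/\varepsilon^3,\ 1/\varepsilon^5\}\big).$$
With many objectives, reaching the frontier is therefore polynomially cheaper than also knowing where each policy lands on it. The difference disappears if scores may be redrawn at random for every decision.

## 1 Introduction

Lenders, platforms and aid agencies often base a yes-or-no decision on several predictions about the same person. A convenient design is to learn one score for each objective and choose the trade-off later. The number of objectives can be large, since each affected group and each parity requirement adds to it.

Rolf et al. (2020) gave this design a theoretical basis for two objectives, profit and welfare. Their main theorem replaces the predicted scores by the conditional expectations of the outcomes given those scores. Thresholding a weighted sum of these expectations is then optimal among all score-based policies. Computing the expectations requires the population distribution. As those authors observe, thresholding learned scores need not match the best policy that could be learned from the same data.

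We determine how much data closes this gap, for any number of objectives. We consider two goals. The first is that the threshold policies be $\varepsilon$-optimal for every trade-off. The second adds that the scores predict the utilities of those policies to within $\varepsilon$, so that a policymaker can consult the frontier before choosing a point on it. Beyond the usual cost $d/\varepsilon^2$ of learning the benchmark class, the necessary and sufficient sample sizes are as follows, up to logarithms.

| Goal | $k\le\varepsilon^{-2}$ | $\varepsilon^{-2}\le k\le\varepsilon^{-4}$ | $k\ge\varepsilon^{-4}$ |
|---|---|---|---|
| Reach the frontier | $k/\varepsilon^2$ | $1/\varepsilon^4$ | $1/\varepsilon^4$ |
| Reach it and predict it | $k/\varepsilon^2$ | $\sqrt k/\varepsilon^3$ | $1/\varepsilon^5$ |

The upper bounds in the first column are what existing covering arguments lead to. Our contributions are the upper bounds in the other two columns and the matching lower bounds throughout. As in Rolf et al., scores are deterministic and thresholds are exact. We make no assumption of calibration, smoothness or margin.

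## 2 Related Work

### 2.1 Welfare-Aware and Multi-objective Learning

Besides their main theorem, Rolf et al. (2020) bound the loss of a threshold policy by the $L^1$ errors of its scores. Such errors cannot be made uniformly small without assumptions on the population. Viviano and Bradic (2020) learn Pareto-optimal treatment rules by optimizing over policies directly, without requiring the rules to come from a common score.

### 2.2 Predictions for Many Decision Makers

Our first goal is an instance of *omniprediction* (Gopalan et al., 2022). Our second adds a form of *decision calibration* (Zhao et al., 2021).

For scalar outcomes, Okoroafor et al. (2025) obtain near-optimal randomized omnipredictors. Noarov and Roth (2026) show that deterministic predictors match them, and can pass any finite family $\mathcal A$ of tests with $\widetilde O(\log|\mathcal A|/\varepsilon^2)$ samples. For vector outcomes, Noarov et al. (2023) and Roth and Shi (2024) enforce such tests for many decision makers at once. Covering the weight simplex in this way leads to $\widetilde O((d+k)/\varepsilon^2)$ samples for our problem.

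Tang et al. (2025) remove the dependence on dimension for *smoothed* responses. For exact responses they prove a polynomial lower bound on auditing, and note that it does not apply to learning. Rivkin et al. (2026) treat all Lipschitz losses on $K$ classes, where the exponent of $1/\varepsilon$ grows with $K$. Lu et al. (2026) study the cost of determinism for calibrated multiaccuracy.

### 2.3 Techniques

Our upper bounds use several existing ideas:

- the indistinguishability argument of Gopalan et al. (2023), and defensive forecasting (Vovk et al., 2005);
- combining one trained policy per task (Gibbs and Tibshirani, 2025);
- training against randomly smoothed responses, as in Rivkin et al. (2026);
- the confidence regions and fixed random seeds of Noarov and Roth (2026);
- Maurey's sampling argument, and chaining with brackets (Ossiander, 1987).

The extra cost of fixing random thresholds resembles a phenomenon that Dirksen et al. (2022) found for hyperplane tessellations. Our lower bounds adapt the noise-sensitivity argument of Peres (2004), the rescaling of Tyler (1987) and Forster (2002), the sign-pattern counting of Alon et al. (1985), and the use of Šidák's inequality by Gluskin (1989).

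## 3 Problem Setting: Pareto-optimal Policies

An individual has features $x$ in a Euclidean space and outcomes $y\in[-1,1]^k$, where $k\ge2$. The pair is drawn from an unknown distribution $\mathcal D$. A policy $\pi$ selects the individual with probability $\pi(x)\in[0,1]$. For weights $\alpha$ in the probability simplex and a policy class $\Pi$, define
$$U(\pi)=\mathbb E[y\,\pi(x)]\in\mathbb R^k,\qquad U_\alpha(\pi)=\langle\alpha,U(\pi)\rangle,\qquad V_\Pi(\alpha)=\sup_{\pi\in\Pi}U_\alpha(\pi).$$
We make the usual measurability assumptions on $\Pi$. Its Rademacher complexity is $\mathfrak R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}|n^{-1}\sum_{i\le n}\sigma_i\pi(x_i)|$, where the $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 3.1 (Plug-in policies).** A *score* is a deterministic function $g$ from features to $\mathbb R^k$. Its plug-in policies are $\pi^g_\alpha(x)=\mathbb I(\langle\alpha,g(x)\rangle\ge0)$. Its *optimality gap* and *frontier error* are
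$$\mathrm{Gap}_\Pi(g)=\sup_\alpha\big[V_\Pi(\alpha)-U_\alpha(\pi^g_\alpha)\big],\qquad
\mathrm{Err}(g)=\sup_\alpha\big\|U(\pi^g_\alpha)-\mathbb E[g(x)\pi^g_\alpha(x)]\big\|_\infty .$$

The points $\mathbb E[g\,\pi^g_\alpha]$ form the *predicted frontier*, which involves no outcomes. They lie on the upper boundary of the convex set of all vectors $\mathbb E[g\,\pi]$, so the predicted frontier has diminishing returns.

### 3.1 Optimal Policies with a Known Distribution

Fix an initial score $\hat f$. Let $\Pi_{\rm emp}$ consist of all policies that depend on $x$ only through $\hat f(x)$, and put $\bar\mu=\mathbb E[y\mid\hat f(x)]$. For $k=2$, Theorem 4.1 of Rolf et al. (2020) states that $\mathrm{Gap}_{\Pi_{\rm emp}}(\bar\mu)=0$. It adds that the resulting frontier is concave and lies below the frontier for exact scores. Note also that $\mathrm{Err}(\bar\mu)=0$. We seek a score with these properties when only samples are available.

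## 4 Pareto Frontiers from Finite Data

### 4.1 Pareto-optimality for Scores Learned from Samples

Define
$$N_{\rm opt}=\min\Big\{\frac k{\varepsilon^2},\frac1{\varepsilon^4}\Big\},\qquad N_{\rm fr}=\min\Big\{\frac k{\varepsilon^2},\frac{\sqrt k}{\varepsilon^3},\frac1{\varepsilon^5}\Big\}.$$
A learner may use randomness in training, but it must return a deterministic score.

**Theorem 4.1 (Pareto frontier from samples).** Let $\varepsilon,\delta\in(0,1/2]$, and let $\Lambda=C\log^C(k/(\varepsilon\delta))$ for a sufficiently large absolute constant $C$. For every policy class $\Pi$ there is a learner that takes $2n$ independent samples and returns a score $g$. For every $\mathcal D$, the following hold with probability at least $1-\delta$, where $\varepsilon'=\varepsilon+4\mathfrak R_n(\Pi)$.

(i) If $n\ge\Lambda N_{\rm opt}$, then $\mathrm{Gap}_\Pi(g)\le\varepsilon'$. Moreover, for every $\pi\in\Pi$, some mixture $\pi'$ of plug-in policies has $U_j(\pi')\ge U_j(\pi)-\varepsilon'$ for all $j$.

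(ii) If $n\ge\Lambda N_{\rm fr}$, then also $\mathrm{Err}(g)\le\varepsilon$. In particular, $U_\alpha(\pi^g_\alpha)\ge U_\alpha(\pi^g_\beta)-2\varepsilon$ for all weights $\alpha,\beta$.

The proof is in Appendix A. Using $\hat f(x)$ as the feature vector recovers the policies of Rolf et al. in the limit, even for unbounded outcomes.

**Corollary 4.2.** Suppose only that $y$ is integrable. One can learn scores $g_n$ that are functions of $\hat f(x)$ such that, almost surely, $\mathrm{Err}(g_n)\to0$ and
$$\mathrm{Gap}_{\Pi_{\rm emp}}(g_n)=\sup_\alpha\mathbb E\big[|\langle\alpha,\bar\mu\rangle|\cdot|\pi^{g_n}_\alpha-\pi^{\bar\mu}_\alpha|\big]\to0 .$$

*Proof.* Take nested partitions $\mathcal G_n$ of the score space that have at most $\sqrt n$ cells and generate the Borel sets. The class $\Pi_n$ of policies constant on cells has $\mathfrak R_n(\Pi_n)\le n^{-1/4}$. By martingale convergence,
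$$\sup_\alpha\big[V_{\Pi_{\rm emp}}(\alpha)-V_{\Pi_n}(\alpha)\big]\le\mathbb E\|\bar\mu-\mathbb E[\bar\mu\mid\mathcal G_n]\|_\infty\to0 .$$
Clipping outcomes at $\pm\log n$ changes all utilities by $o(1)$, uniformly over policies. Rescale, apply Theorem 4.1 with $\varepsilon=n^{-1/6}$ and $\delta=n^{-2}$, and use the Borel–Cantelli lemma. ∎

### 4.2 Optimality of the Sample Sizes

Let $n_{\rm opt}$ be the least sample size with the following property. For every class $\Pi$ of $\{0,1\}$-valued policies of VC dimension at most $d$, some learner achieves $\mathrm{Gap}_\Pi(g)\le\varepsilon$ with probability at least $0.9$ under every $\mathcal D$. Define $n_{\rm fr}$ in the same way, requiring also that $\mathrm{Err}(g)\le\varepsilon$.

**Theorem 4.3 (Minimax sample sizes).** Let $d\ge\log_2k$ and $\varepsilon\le c$, and let $\Lambda=C\log^C(k/\varepsilon)$. Then
$$c\Big(\frac d{\varepsilon^2}+N_{\rm opt}\Big)\le n_{\rm opt}\le \frac{Cd}{\varepsilon^2}+\Lambda N_{\rm opt},\qquad
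c\Big(\frac d{\varepsilon^2}+N_{\rm fr}\Big)\le n_{\rm fr}\le \frac{Cd}{\varepsilon^2}+\Lambda N_{\rm fr}.$$

The upper bounds follow from Theorem 4.1 and the standard estimate $\mathfrak R_n(\Pi)\le C\sqrt{d/n}$. Appendix B proves the lower bounds. The terms $N_{\rm opt}$ and $N_{\rm fr}$ are already needed for classes of at most $k$ policies.

Training a separate policy for each $\alpha$ takes only $O((d+\log k)/\varepsilon^2)$ samples. The additional terms thus measure the cost of serving every trade-off with one score.

### 4.3 Where the Rates Come From

This subsection is an informal guide to the proofs.

We first learn a base score whose *soft* threshold policies are nearly optimal and have accurately predicted utilities. A soft threshold is an exact threshold applied after a random shift of size about $\varepsilon$. If the shift may be redrawn for every decision, both goals need only $\widetilde O(d/\varepsilon^2+N_{\rm opt})$ samples (Remark A.3).

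A deterministic score must fix one shift for each feature vector. Among the many weights, some will then happen to select individuals whose outcomes are unusually good or bad. This raises the cost of predicting the frontier to $N_{\rm fr}$. Appendix B.3 shows that no other construction avoids the effect.

Optimality alone can be protected more cheaply. Fixing the shifts hurts only when individuals near the threshold have large conditional mean residuals. Fresh data on those individuals then improves the policy. Appendix A.6 shows that this improvement covers the loss at sample size $\widetilde O(\varepsilon^{-4})$.

## 5 Connections to Fairness Constraints

Parity constraints can be treated as further objectives. Consider possibly overlapping groups with known population shares, all at least $\gamma$. For each ordered pair of groups $(A,A')$, add the outcome
$$\gamma\Big(\frac{\mathbb I(x\in A)}{\mathbb P(A)}-\frac{\mathbb I(x\in A')}{\mathbb P(A')}\Big)\in[-1,1].$$
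Its utility is $\gamma$ times the difference in selection rates.

By Theorem 4.1(i), each $\pi\in\Pi$ is matched by a mixture of plug-in policies. The mixture loses at most $\varepsilon'$ in profit and changes each difference in selection rates by at most $\varepsilon'/\gamma$. One score therefore serves all parity tolerances. The sample cost beyond that of learning $\Pi$ is at most $\varepsilon^{-4}$ times a factor polylogarithmic in $1/(\varepsilon\delta)$ and the number of groups.

## 6 Conclusions

The optimality of threshold policies survives the passage from a known distribution to finite data.

- One deterministic score can compete with any learnable policy class at every trade-off.
- At fixed accuracy, the additional sample cost is polylogarithmic in the number of objectives.
- Predicting the attained frontier can cost a further factor of $1/\varepsilon$.

The results have limits. They are statistical, and our learners are not computationally efficient. We have not optimized the logarithmic factors. For a fixed number of objectives and small $\varepsilon$, the rates reduce to the familiar $\widetilde\Theta(d/\varepsilon^2)$, so the advance over recent omniprediction bounds lies in the joint dependence on $k$ and $\varepsilon$.

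## A Proofs of the Upper Bounds

Fix an integer $B\ge2$. The final accuracy will be about $1/B$. Put
$$L=\log(kB/\delta),\qquad h_0=\min\{k,B^2\},\qquad \psi(M)=\min\{k,\ B\sqrt k,\ B^{4/3}M^{1/3}\}.$$
In this appendix, $\lesssim$ and $\widetilde O$ hide a factor $CL^C$. The learner uses one batch of size $n\ge B^2$, followed by fresh batches of size $T$, where $B^2h_0\le T\le B^5$. "With high probability" (w.h.p.) means with failure probability at most $C\delta$, given that the earlier steps succeeded.

Let $\mathcal J$ be the set of multisets of $B^2$ elements of $[k]$. Then $\log|\mathcal J|\le CLh_0$. Let $\alpha_J$ be the empirical distribution of $J\in\mathcal J$. Given $\alpha$, we write $\mathbb E_J$ for the average over multisets of $B^2$ independent draws from $\alpha$. A variance computation gives
$$\mathbb E_J\alpha_J=\alpha,\qquad \mathbb E_J|\langle\alpha_J-\alpha,z\rangle|\le\|z\|_\infty/B.\tag{1}$$

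### A.1 Reduction to a Finite Population

For each $J$, choose $\hat\pi_J\in\Pi$ that maximizes the empirical $\alpha_J$-utility on the first batch to within $1/B$. Then round its values to multiples of $1/B$.

By symmetrization, contraction and McDiarmid's inequality, w.h.p. all $k$ empirical utilities of all policies in $\Pi$ are accurate to $2\mathfrak R_n(\Pi)+\sqrt{2L/n}$. Convexity gives $\mathbb E_JV_\Pi(\alpha_J)\ge V_\Pi(\alpha)$. With (1), this yields
$$\mathbb E_JU_\alpha(\hat\pi_J)\ge V_\Pi(\alpha)-4\mathfrak R_n(\Pi)-\widetilde O(1/B)\quad\text{for all }\alpha.\tag{2}$$

From now on, identify $x$ with the vector $(\hat\pi_J(x))_J$, so that the feature space is finite. Write $p_x$ for the mass of $x$ and $\mu_x$ for its mean outcome. Points of zero mass play no part in the analysis.

Take a fresh batch. If $x$ occurs $T_x\ge1$ times, let $K_x$ be the set of points of $[-1,1]^k$ within sup-distance $\sqrt{CL/T_x}$ of its average observed outcome. Otherwise let $K_x=[-1,1]^k$.

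By Hoeffding's inequality, conditionally on the features, w.h.p. $\mu_x\in K_x$ for all $x$. By Chernoff's bound, w.h.p. $T_x\ge Tp_x/2$ whenever $p_x\ge CL/T$. Call $f$ *admissible* if $f(x)\in K_x$ for all $x$. Every admissible $f$ then satisfies
$$\|\mu_x-f(x)\|_\infty\le\operatorname{diam}_\infty K_x\lesssim(Tp_x)^{-1/2}.\tag{3}$$
For $p_x<CL/T$, this holds because the diameter is at most $2$.

We will repeatedly use the following consequence of Hoeffding's inequality.

> **(H)** Consider at most $e^{CLh_0}$ sums $\sum_xZ_x$, each with independent terms. Suppose $Z_x$ lies in a fixed interval of length $\lesssim\sqrt{p_x/T}$. Then w.h.p. every sum is within $\widetilde O(\sqrt{h_0/T})\le\widetilde O(1/B)$ of its mean.

### A.2 Soft Thresholds

Let $\phi(t)=1/(1+e^{-t/B})$. For $J=\{j_1,\dots,j_{B^2}\}$ and $z\in[-1,1]^k$, let $S$ be a sum of independent signs with means $z_{j_1},\dots,z_{j_{B^2}}$. Define
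$$F_J(z)=\mathbb E\phi(S),\qquad\nu_J(z)=\mathbb E[\phi(S)(1-\phi(S))].$$
Both are polynomials in $z$, and $0\le\nu_J\le\min\{F_J,1-F_J\}$. For $a\in[-1,1]$, define $F(a)$ and $\nu(a)$ in the same way with all means equal to $a$. Averaging over $J$ makes the signs independent with common mean $\langle\alpha,z\rangle$. Hence
$$\mathbb E_JF_J(z)=F(\langle\alpha,z\rangle),\qquad\mathbb E_J\nu_J(z)=\nu(\langle\alpha,z\rangle).\tag{4}$$

**Lemma A.1.** For $a\in[-1,1]$,
$$\tfrac1{11}e^{-B|a|}\le\nu(a)\le|\mathbb I(a\ge0)-F(a)|\le2e^{-B|a|},\qquad 0\le F'(a)\le6Be^{-B|a|}.$$
Consequently $0\le a_+-aF(a)\le1/B$ and $|a|\nu(a)\le1/B$.

*Proof.* We have $\phi(t)(1-\phi(t))\ge e^{-|t|/B}/4$ and $\mathbb E|S|\le B^2|a|+B$. Jensen's inequality gives the first bound. The second holds because $\nu\le\min\{F,1-F\}$. For $a\ge0$, Hoeffding's lemma gives $1-F(a)\le\mathbb Ee^{-S/B}\le e^{1/2-Ba}$. The case $a<0$ is symmetric.

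Let $S'$ be $S$ with its last sign omitted. Then $F'(a)=\frac{B^2}2\mathbb E[\phi(S'+1)-\phi(S'-1)]$. Since $\phi'=\phi(1-\phi)/B$ and $\log\phi'$ is $(1/B)$-Lipschitz, this lies between $0$ and $e^{2/B}B\nu(a)$. The last claims follow from $2te^{-Bt}\le1/B$. ∎

Let $\xi$ be a random variable in $[-1,1]\cup\{2\}$ with $\mathbb P(\xi\le a)=F(a)$ for $a\in[-1,1]$. Lemma A.1 gives $\mathbb P(|\xi|>t)\le4e^{-Bt/2}$ for $t\ge0$. Therefore
$$\mathbb Ee^{B|\xi|/4}\le5.\tag{5}$$

Given an admissible $f$ and a weight $\alpha$, we abbreviate
$$a_x=\langle\alpha,f(x)\rangle,\quad v_x=\langle\alpha,\mu_x-f(x)\rangle,\quad v^J_x=\langle\alpha_J,\mu_x-f(x)\rangle,\quad q^f_\alpha(x)=F(a_x).$$
We call $q^f_\alpha$ the soft threshold policy. By (1), $\mathbb E_Jv^J_x=v_x$ and $\mathbb E_J|v^J_x-v_x|\le2/B$.

### A.3 Matching a Family of Policies

**Lemma A.2.** Given any policies $(\pi_J)_{J\in\mathcal J}$ on the finite feature space, one fresh batch yields an admissible $f$ such that w.h.p., for all $\alpha$ and $J$,
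$$\|\mathbb E[(y-f)q^f_\alpha]\|_\infty\lesssim1/B,\qquad U_\alpha(q^f_\alpha)\ge U_\alpha(\pi_J)-\widetilde O(1/B).$$

*Proof.* Consider the $4k|\mathcal J|$ vector-valued tests $A(x,z)=\pm e_j\pi_J(x)$ and $A(x,z)=\pm e_jF_J(z)$. Run exponential weights over these tests for $T$ rounds. Let $A_t$ be the weighted average of the tests in round $t$.

By Brouwer's theorem, the map $z\mapsto\operatorname{proj}_{K_x}(z+A_t(x,z))$ has a fixed point $f_t(x)\in K_x$. Since $\mu_x\in K_x$, the projection inequality gives
$$\langle A_t(x,f_t(x)),\mu_x-f_t(x)\rangle\le0 .$$
On seeing $(x_t,y_t)$, give test $A$ the reward $\langle A(x_t,f_t(x_t)),y_t-f_t(x_t)\rangle\in[-2,2]$. The weighted average reward has nonpositive conditional mean.

Exponential weights has regret at most $C\sqrt{T\log(4k|\mathcal J|)}$. Apply Azuma's inequality to the weighted average reward and to the reward of each test. It follows that w.h.p., for every $A$,
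$$\frac1T\sum_t\sum_xp_x\langle A(x,f_t(x)),\mu_x-f_t(x)\rangle\lesssim\sqrt{h_0/T}\le1/B.$$

Now set $f(x)=f_{\tau_x}(x)$, with the $\tau_x$ independent and uniform on $[T]$. By (3) and (H), w.h.p. all the vectors $\mathbb E[(y-f)\pi_J]$ and $\mathbb E[(y-f)F_J(f)]$ have sup-norm $\lesssim1/B$. The first claim follows from (4).

For the second claim, replacing $y$ by $f(x)$ changes each of the two utilities by $\widetilde O(1/B)$. It remains to note that $a_xF(a_x)\ge(a_x)_+-1/B\ge a_x\pi_J(x)-1/B$. ∎

**Remark A.3.** Apply Lemma A.2 to $(\hat\pi_J)$ with $T=B^2h_0$. Report $f(x)-\xi\mathbf 1$, with a fresh $\xi$ at every decision. The plug-in rule then selects $x$ with probability $q^f_\alpha(x)$. By (2) and (5), this randomized score meets both goals with $\widetilde O(d/\varepsilon^2+N_{\rm opt})$ samples, when utilities are averaged over $\xi$.

### A.4 Fixing the Shifts

The next lemma bounds the effect of fixing the shifts in terms of the number of points near the threshold.

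**Lemma A.4.** Let $z_1,\dots,z_M\in[-1,1]^k$ and $b_1,\dots,b_M\in[0,1]$. Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$. For $a\in[-1,1]^M$, put
$$Z(a)=\sum_ib_i\big(\mathbb I(\xi_i\le a_i)-F(a_i)\big),\qquad W(a)=\sum_ie^{-B|a_i|}.$$
Let $\lambda\ge L+\log M$. With probability at least $1-e^{-\lambda^2h_0}$, every $a$ of the form $(\langle\alpha,z_i\rangle)_i$ satisfies
$$|Z(a)|\le C\lambda^3\Big(\sqrt{W(a)\psi(M)}+\min\{M,h_0\}\Big).$$

*Proof.* Use the scales $\rho=2^{-\ell}/B$ for integers $0\le\ell\le\log_2M$. Put $h(\rho)=\min\{k,\rho^{-2}\}\ge h_0$.

The vectors $a$ in question have a sup-norm $\rho$-net whose cardinality has logarithm at most $C\lambda^2h(\rho)$. Indeed, an $\ell_1$-net of the simplex gives a net with at most $(3/\rho)^k$ points. By Hoeffding's inequality, the empirical distributions of $\lceil2\rho^{-2}\log(4M)\rceil$ coordinates give another net. Use the smaller of the two.

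Add $\rho$ to each coordinate of each net point, and clip at $1$. Each $a$ then has an upper bracket $a^\rho$ in this finite set, with $a\le a^\rho\le a+2\rho\mathbf 1$.

Write $W=W(a)$. By Lemma A.1, the root term $Z(a^{1/B})$ has variance at most $CW$. Each link $Z(a^\rho)-Z(a^{2\rho})$ has variance at most $CB\rho W$. All summands are bounded by $1$ in absolute value. Apply Bernstein's inequality with a union bound over all roots and all pairs of brackets at consecutive scales. With probability at least $1-\frac12e^{-\lambda^2h_0}$, for every $a$, the root or link at scale $\rho$ is at most
$$C\lambda^2\big(\sqrt{B\rho Wh(\rho)}+h(\rho)\big).$$
Since $b_i\ge0$, we also have $Z(a)\le Z(a^\rho)+CB\rho W$ at every scale.

If $W<h_0$, stop at the root. This gives $Z(a)\le C\lambda^2h_0$, and trivially $Z(a)\le M$.

Otherwise, stop at the smallest $\rho_*$ of the form $2^{-\ell}/B$ with $h(\rho_*)\le B\rho_*W$. It is among our scales, because $h\ge1$ and $W\le M$. For $\rho\ge\rho_*$ we have $h(\rho)\le B\rho W$. Minimality gives $B\rho_*W\le8h(\rho_*)$. So each of the at most $C\lambda$ terms, including the remainder $CB\rho_*W$, is at most $C\lambda^2\sqrt{W\cdot B\rho h(\rho)}$ for some scale $\rho\ge\rho_*$. For these scales,
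$$B\rho h(\rho)\le k,\qquad\rho h(\rho)\le\sqrt k,\qquad(\rho h(\rho))^3\le\rho^{-2}\cdot B\rho^2W\le BM.$$
Thus $B\rho h(\rho)\le\psi(M)$. Lower brackets bound $-Z(a)$ in the same way. ∎

**Proposition A.5.** Let $f$ be admissible. Let $g(x)=f(x)-\xi_x\mathbf 1$, where the $\xi_x$ are independent copies of $\xi$. W.h.p. $\sum_xp_x|\xi_x|\lesssim1/B$, and for all $\alpha$ and $J$ the quantity
$$\Delta_{\alpha,J}=\sum_xp_xv^J_x\big(\pi^g_\alpha(x)-q^f_\alpha(x)\big)$$
satisfies
$$|\Delta_{\alpha,J}|\lesssim\frac1B+\Big(\sum_{x:\,p_x\ge B^{-5}}p_x^2(v^J_x)^2\,\psi(1/p_x)\,e^{-B|a_x|}\Big)^{1/2}.\tag{6}$$
On the same event,
$$U_\alpha(\pi^g_\alpha)\ge U_\alpha(q^f_\alpha)-\mathbb E_J|\Delta_{\alpha,J}|-\widetilde O(1/B).\tag{7}$$

*Proof.* The first claim follows from (5) by Jensen's and Markov's inequalities.

Since the weights sum to one, $\pi^g_\alpha(x)=\mathbb I(\xi_x\le a_x)$. Fix $J$. Points with $|v^J_x|\le1/B$ contribute at most $1/B$ to $|\Delta_{\alpha,J}|$. Sort the other points into classes according to:

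- the sign of $v^J_x$ and the dyadic range of $|v^J_x|$;
- the integer $\ell\ge0$ with $2^{-\ell-1}<p_x\le2^{-\ell}$;
- whether $p_x\ge B^{-5}$.

These classes do not depend on $\alpha$. A class has $M\le2^{\ell+1}$ points. Let $b$ be its largest value of $p_x|v^J_x|$, so that all its values lie in $[b/4,b]$. Apply Lemma A.4 with weights $p_x|v^J_x|/b$ and $\lambda=C(L+\ell)$. The failure probabilities, summed over all classes and all $J$, total at most $\delta$.

There are $O(L^2)$ classes with $p_x\ge B^{-5}$. For each, $b\sqrt{W\psi(M)}$ is at most a constant times the square root in (6). Also, by (3),
$$b\min\{M,h_0\}\le b\sqrt{Mh_0}\lesssim\sqrt{h_0/T}\le1/B .$$

For each remaining class, $b\le2^{1-\ell}$, and both $\sqrt{W\psi(M)}$ and $\min\{M,h_0\}$ are at most $(BM)^{2/3}$. The class contributes at most $C(L+\ell)^3(B^22^{-\ell})^{1/3}$. Here $2^{-\ell}<2B^{-5}$, and there are $O(L)$ classes for each $\ell$. These contributions sum to $\widetilde O(1/B)$, which proves (6).

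For (7), write $\langle\alpha,\mu_x\rangle=\mathbb E_Jv^J_x+(a_x-\xi_x)+\xi_x$. Multiply by $p_x(\pi^g_\alpha(x)-q^f_\alpha(x))$ and sum over $x$. The middle term is nonnegative by the definition of $\pi^g_\alpha$. The last is at least $-\sum_xp_x|\xi_x|$. ∎

### A.5 Reaching and Predicting the Frontier

Take $T=B^2\psi(B^5)=\min\{B^2k,B^3\sqrt k,B^5\}$. Obtain $f$ by applying Lemma A.2 to $(\hat\pi_J)$, and obtain $g$ from Proposition A.5.

By (3), $p_x(v^J_x)^2\lesssim1/T$. Hence the sum in (6) is $\lesssim\psi(B^5)/T=B^{-2}$, and $|\Delta_{\alpha,J}|\lesssim1/B$ for all $\alpha,J$. Combining (2), Lemma A.2 and (7) gives
$$\mathrm{Gap}_\Pi(g)\le4\mathfrak R_n(\Pi)+\widetilde O(1/B).\tag{8}$$

For $J=\{j,\dots,j\}$ we have $\alpha_J=e_j$. Therefore
$$\big|\mathbb E[(y_j-g_j)\pi^g_\alpha]\big|\le\big|\mathbb E[(y_j-f_j)q^f_\alpha]\big|+|\Delta_{\alpha,J}|+\sum_xp_x|\xi_x|\lesssim1/B .$$
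So $\mathrm{Err}(g)\lesssim1/B$.

### A.6 Reaching the Frontier with Fewer Samples

We now prove (8) with $T=B^2h_0$. For $k\le B^2$ this is Section A.5, so assume $k>B^2$ and $T=B^4$. Define
$$r_x=\min\{Tp_x,\sqrt{Tp_x}\},\qquad H_x(v)=\min\{r_xv^2,|v|\},$$
$$G^f_J=\sum_xp_x\,\nu_J(f(x))\,H_x(v^J_x),\qquad\Gamma^f(\alpha)=\mathbb E_JG^f_J\in[0,1].$$
The function $H_x$ is 2-Lipschitz. The learner never evaluates these quantities. We show that $\Gamma^f$ controls both the gain available from fresh data and the loss from fixing the shifts.

**Lemma A.6 (Gain from fresh data).** Given an admissible $f$, a fresh sample of size $CLT$ yields an admissible $f'$ such that w.h.p., for all $\alpha$,
$$U_\alpha(q^{f'}_\alpha)\ge U_\alpha(q^f_\alpha)+c\,\Gamma^f(\alpha)-\widetilde O(1/B).$$

*Proof.* Use a Poisson number of samples with mean $T$. This number is at most $CLT$ w.h.p. For each $J$, convert every sample $(x,y)$ into a random vote $\pm1$ with mean $\langle\alpha_J,y-f(x)\rangle/2$. Let $\sigma^J_x$ be the sign of the total vote at $x$, with $\operatorname{sign}(0)=0$. For fixed $J$, these variables are independent across $x$.

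We claim that
$$v^J_x\,\mathbb E\sigma^J_x\ge cH_x(v^J_x).\tag{9}$$
The expected majority of $\ell=2i+1$ independent votes with mean $u$ is an odd function of $u$. Its derivative is $\ell\binom{2i}i4^{-i}(1-u^2)^i$. This is nonnegative, and is at least $c\sqrt\ell$ for $|u|\le\ell^{-1/2}$. For even $\ell\ge2$, deleting a random vote shows that the expected majority equals that for $\ell-1$. So for every $\ell\ge1$ it has the sign of $u$ and magnitude at least $c\min\{1,|u|\sqrt\ell\}$.

At $x$ we have $u=v^J_x/2$. The number of votes at $x$ is at least $\max\{1,Tp_x/2\}$ with probability at least $c\min\{1,Tp_x\}$. Treating $Tp_x\le1$ and $Tp_x>1$ separately gives (9).

Put $\pi_J(x)=F_J(f(x))+\nu_J(f(x))\sigma^J_x$, which lies in $[0,1]$. By (3), (H) and (9), w.h.p. for all $J$,
$$\sum_xp_xv^J_x\,\nu_J(f(x))\,\sigma^J_x\ge cG^f_J-\widetilde O(1/B).$$
Now $\langle\alpha,\mu_x\rangle=v^J_x+(v_x-v^J_x)+a_x$. We have $\mathbb E_J|v_x-v^J_x|\le2/B$, and $|a_x|\,\mathbb E_J\nu_J(f(x))=|a_x|\nu(a_x)\le1/B$. Together with (4), this gives
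$$\mathbb E_JU_\alpha(\pi_J)\ge U_\alpha(q^f_\alpha)+c\,\Gamma^f(\alpha)-\widetilde O(1/B).$$
Apply Lemma A.2 to $(\pi_J)$ to obtain $f'$. ∎

The gain of $f'$ is measured by $\Gamma^f$, but its loss will be measured by $\Gamma^{f'}$. Mixing the iterates with geometric weights removes this mismatch.

**Lemma A.7.** A fresh sample of size $CL^2T$ yields an admissible $f$ such that, with probability at least $1-C\delta\log B$, for all $\alpha$,
$$U_\alpha(q^f_\alpha)\ge V_\Pi(\alpha)-4\mathfrak R_n(\Pi)+c\,\Gamma^f(\alpha)-\widetilde O(1/B).$$

*Proof.* Obtain $f_0$ by applying Lemma A.2 to $(\hat\pi_J)$. Iterate Lemma A.6 to get $f_1,\dots,f_R$, where $R=\lceil\log_2B\rceil$. Write $u_t=U_\alpha(q^{f_t}_\alpha)$ and $\Gamma_t=\Gamma^{f_t}(\alpha)$. Then $u_{t+1}\ge u_0+c\Gamma_t-\widetilde O(1/B)$ for $t<R$.

Let $w_t\propto2^{-t}$ be probabilities on $\{0,\dots,R\}$. Since $w_{t+1}=w_t/2$ and $w_R\Gamma_R\le1/B$,
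$$\sum_tw_tu_t\ge u_0+\frac c2\sum_tw_t\Gamma_t-\widetilde O(1/B).\tag{10}$$
Set $f(x)=f_{t_x}(x)$, with the $t_x$ drawn independently from $w$.

To transfer (10) to $f$, define for any admissible score
$$Q^f_J=\sum_xp_x\big[v^J_xF_J(f(x))+\langle\alpha_J,f(x)\rangle_+\big].$$
By (1), (4) and Lemma A.1, $|\mathbb E_JQ^f_J-U_\alpha(q^f_\alpha)|\le4/B$.

The terms of $Q^f_J$ and $G^f_J$ indexed by $x$ depend on $f$ only through $f(x)$. By (3), they range over intervals of length $\lesssim\sqrt{p_x/T}$. So (H) shows that w.h.p., for all $J$, the sums $Q^f_J$ and $G^f_J$ are within $\widetilde O(1/B)$ of $\sum_tw_tQ^{f_t}_J$ and $\sum_tw_tG^{f_t}_J$, respectively. Average over $J$ and apply (10). Finally, bound $u_0$ by (2) and Lemma A.2. ∎

Take $f$ from Lemma A.7 and $g$ from Proposition A.5. We bound the sum in (6) in two parts.

If $p_x>B^{-2}$, then $\psi(1/p_x)\le B^2$. By (3), these points contribute $\lesssim B^2/T=B^{-2}$ in total.

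If $B^{-5}\le p_x\le B^{-2}$, then
$$p_x\psi(1/p_x)\le(B^2p_x)^{2/3}\le\min\{B^3p_x,\ B\sqrt{p_x}\}=r_x/B .$$
By (3), $r_x|v^J_x|\lesssim1$, so $r_x(v^J_x)^2\lesssim H_x(v^J_x)$. These points therefore contribute $\lesssim B^{-1}\sum_xp_xe^{-B|a_x|}H_x(v^J_x)$.

Using the Lipschitz property of $H_x$ twice, with Lemma A.1 and (4), we get
$$\mathbb E_J\sum_xp_xe^{-B|a_x|}H_x(v^J_x)\le11\sum_xp_x\nu(a_x)H_x(v_x)+\frac4B\le11\,\Gamma^f(\alpha)+\frac CB .$$
Jensen's inequality now gives $\mathbb E_J|\Delta_{\alpha,J}|\lesssim1/B+\sqrt{\Gamma^f(\alpha)/B}$. By the AM–GM inequality,
$$\mathbb E_J|\Delta_{\alpha,J}|\le c\,\Gamma^f(\alpha)+\widetilde O(1/B),$$
where $c$ is the constant in Lemma A.7. Substituting this bound and Lemma A.7 into (7), the terms in $\Gamma^f$ cancel. This proves (8).

### A.7 Proof of Theorem 4.1

Run the construction with $\delta/(CB)$ in place of $\delta$, and with $B=\lceil C\varepsilon^{-1}\log^C(k/(\varepsilon\delta))\rceil$. For large enough $C$, the total failure probability is at most $\delta$ and the final $\widetilde O(1/B)$ terms are at most $\varepsilon$.

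Use Section A.5 if $n\ge\Lambda N_{\rm fr}$, and Section A.6 otherwise. With a large enough constant in $\Lambda$, the later batches use at most $n$ samples in total. This proves the bounds on $\mathrm{Gap}_\Pi$ and $\mathrm{Err}$.

The score has finite range, so it has finitely many plug-in policies. For $\pi\in\Pi$,
$$\min_\alpha\max_\beta\langle\alpha,U(\pi^g_\beta)-U(\pi)\rangle\ge-\varepsilon'.$$
The minimax theorem gives the mixture in (i). The last claim in (ii) holds because $\pi^g_\alpha$ maximizes $\mathbb E[\langle\alpha,g\rangle\pi]$ over all policies. ∎

## B Proofs of the Lower Bounds

Notation from Appendix A is not carried over. Throughout, $\varepsilon$ is below a small absolute constant, and unused objectives are set to zero. We allow unnormalized nonnegative weights $w$. If $\mathrm{Gap}_\Pi(g)\le\varepsilon$, then
$$U_w(\pi)-U_w(\pi^g_w)\le\|w\|_1\varepsilon\quad\text{for all }\pi\in\Pi .$$
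The classes in Sections B.2 and B.3 have at most $k$ members, so their VC dimension is at most $\log_2k\le d$.

### B.1 The Term $d/\varepsilon^2$

This argument is standard. Let $x$ be uniform on $d$ points, and let $\Pi$ contain all indicator policies on them. Let all outcomes equal one sign with mean $9\varepsilon\zeta_x$, where the $\zeta_x$ are independent uniform signs.

Changing one $\zeta_x$ changes the law of the sample by at most $Cn\varepsilon^2/d$ in relative entropy. If $n\le cd/\varepsilon^2$, Pinsker's inequality shows that a given plug-in policy errs at each point with probability at least $1/4$. It then errs on at least an eighth of the points with probability at least $1/7$. On that event its gap exceeds $\varepsilon$.

### B.2 The Term $N_{\rm opt}$

Put
$$a=40\varepsilon,\qquad\theta=40a,\qquad m=\big\lfloor\min\{(k-1)/16,\ \theta^{-2}\}\big\rfloor .$$
If $m<1600$, then $k$ is bounded and Section B.1 suffices. Otherwise put $\tau=\theta/\sqrt m$. Suppose a learner succeeds with probability at least $0.9$ using $n\le1/(2\tau^2)$ samples. We derive a contradiction. This suffices, because $1/(2\tau^2)\ge cN_{\rm opt}$.

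**The population.** The feature is a sign vector $s$ indexed by $j\in[m]\times[16]$. The outcomes are $y_j=s_j$, together with one more sign $y_0$. The class $\Pi$ consists of the policies $\pi_j=\mathbb I(s_j=1)$.

Let $P_0$ be the uniform law of $(s,y_0)$. Draw $I$ uniformly from $[16]^m$, and give the population the density
$$R_I=\prod_{b=1}^m(1-\tau y_0s_{b,I_b})$$
with respect to $P_0$. Put $S_I=\tau\sum_bs_{b,I_b}$. Expanding the product into orthogonal monomials gives, in $L^2(P_0)$,
$$\|S_I\|=\theta,\qquad\|R_I-1\|^2\le e^{\theta^2}-1\le2\theta^2,\qquad\|R_I-1+y_0S_I\|^2\le e^{\theta^2}-1-\theta^2\le\theta^4 .$$

Consider the weight $w(I,j)=e_0+\tau\sum_be_{b,I_b}+ae_j$, whose $\ell_1$ norm is at most $3$. Its first two parts cancel to first order. Precisely, the bounds above show that every policy $\pi$ satisfies
$$\big|U_{w(I,j)}(\pi)-a\,\mathbb E_{P_0}[s_j\pi]\big|\le\theta^2+\sqrt2\theta^2+\sqrt2a\theta\le4\theta^2 .$$
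For $\{0,1\}$-valued $\pi$ we have $\mathbb E_{P_0}[s_j(\pi_j-\pi)]=P_0(\pi\ne\pi_j)$. So whenever the learner succeeds,
$$P_0\big(\pi^g_{w(I,j)}\ne\pi_j\big)\le(3\varepsilon+8\theta^2)/a\le1/10\quad\text{for all }j.\tag{11}$$

**A sensitivity experiment.** Given the sample, draw $I'$ from the posterior of $I$, independently of $I$ and of the learner's coins. Independently draw a uniform $b\in[m]$ and a uniform feature $s$. Let $j=(b,I_b)$ and $j'=(b,I'_b)$. Let $\mathcal E$ be the event that the plug-in policies for $w(I,j)$ and $w(I,j')$ disagree at $s$.

*Lower bound on $\mathbb P(\mathcal E)$.* The relative entropy from the population law to the law with the $b$th factor of $R_I$ removed is at most $\tau^2$. Hence the mutual information between $I_b$ and the sample is at most $n\tau^2\le1/2$, even given the other coordinates of $I$. Fano's inequality gives
$$\mathbb P(I'_b=I_b)\le\frac{1/2+\log2}{\log16}<\frac12 .$$
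When $j\ne j'$, the signs $s_j$ and $s_{j'}$ differ with probability $1/2$. By (11),
$$\mathbb P(\mathcal E)\ge(0.9-0.5)(0.5-0.2)=0.12 .$$

*Upper bound on $\mathbb P(\mathcal E)$.* The likelihood factorizes over the $m$ blocks, so the posterior is a product measure. Condition on the sample, the learner's coins, $s$, and all unordered pairs $\{I_\ell,I'_\ell\}$. Which member of each pair is $I_\ell$ is then decided by independent fair coins.

Put $D_\ell=|g_{\ell,I_\ell}(s)-g_{\ell,I'_\ell}(s)|$. The quantity
$$g_0(s)+\tau\sum_\ell g_{\ell,I_\ell}(s)$$
is a constant plus a sum of independent terms $\pm\tau D_\ell/2$. Given $b$, the event $\mathcal E$ requires it to lie in a fixed half-open interval of length $aD_b$.

Erdős (1945) proved the following. If $r$ coefficients of a random signed sum have magnitude at least $t/2>0$, then every half-open interval of length $t$ has probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$.

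So if $D_b$ is the $r$th largest of the $D_\ell$, the conditional probability of $\mathcal E$ is at most $(a/\tau+1)/\sqrt r$. It is zero if $D_b=0$. Averaging over $b$ gives
$$\mathbb P(\mathcal E)\le2a/\theta+2/\sqrt m\le0.1 .$$
This contradicts the lower bound. ∎

### B.3 The Term $N_{\rm fr}$

We show that any nearly optimal deterministic score has many well-separated plug-in policies. Two lemmas prepare for this. In both, $m$ is a sufficiently large multiple of $200$.

**Lemma B.1.** For $N\le m^2$, there is a matrix $s\in\{\pm1\}^{N\times m}$ with the following property. For every subspace $E\subseteq\mathbb R^m$ of dimension at most $m/100$, fewer than $m$ rows $x$ admit a vector $z\in E$ with $z_bs_{xb}>0$ for at least $0.85m$ indices $b$.

*Proof.* Draw $s$ uniformly. If the property fails, some $m\times m$ submatrix agrees in sign, in at least $0.85m^2$ entries, with a product of an $m\times(m/100)$ matrix and an $(m/100)\times m$ matrix. After a small perturbation of the factors, the product has no zero entries.

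Warren (1968) showed that $M$ real polynomials of degree at most $2$ in $\ell\le M$ variables realize at most $(8eM/\ell)^\ell$ strict sign patterns. With $M=m^2$ and $\ell=m^2/50$, this is at most $2^{0.21m^2}$. A Hamming ball of radius $0.15m^2$ has at most $2^{0.61m^2}$ elements. The failure probability is therefore at most $N^m2^{-0.18m^2}<1$. ∎

**Lemma B.2.** There is an absolute constant $c_*\in(0,1)$ with the following property. Let $z_1,\dots,z_M\in\mathbb R^m$ and $h_1,\dots,h_M\in[-c_*,c_*]$. Suppose every subspace of dimension at most $m/100$ is at distance more than $1/5$ from at least half of the $z_i$. Then
$$\mathcal T=\big\{\big(\mathbb I(h_i+\langle\beta,z_i\rangle\ge0)\big)_{i\le M}:\ \beta\in[-1,1]^m\big\}$$
contains at least $e^{cm}$ vectors at pairwise Hamming distance at least $M/200$.

*Proof.* We first rescale the vectors so that their directions are spread out. Put $r=m/200$, and minimize
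$$\operatorname{tr}\Sigma-\log\det\Sigma+\frac rM\sum_i\log(1+z_i^\top\Sigma z_i)$$
over positive definite $\Sigma$. The objective diverges when an eigenvalue tends to $0$ or $\infty$, so a minimizer exists. With $v_i=\Sigma^{1/2}z_i$, the first-order condition reads
$$\frac rM\sum_i\frac{v_iv_i^\top}{1+\|v_i\|^2}=\mathrm{Id}-\Sigma .$$
Thus $\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-\Sigma)\le r$. At most $m/100$ eigenvalues of $\Sigma$ are below $1/2$.

Apply the hypothesis to the span of the corresponding eigenvectors. We get a set $A$ of at least $M/2$ indices with $\|v_i\|^2\ge1/50$. The unit vectors $u_i=v_i/\|v_i\|$ satisfy
$$\sum_{i\in A}u_iu_i^\top\preceq\frac{51M}r\,\mathrm{Id}.\tag{12}$$

For $t\in\{0,1\}^M$, define
$$\Phi_t(\gamma)=\frac1M\sum_{i\in A}\min\Big\{1,\ \big((1-2t_i)\langle u_i,\gamma\rangle-1\big)_+\Big\}.$$
Let $\gamma$ be standard Gaussian in $\mathbb R^m$. Then $\mathbb E\Phi_t(\gamma)\ge\frac12\mathbb P(\gamma_1\ge2)\ge1/100$. By (12), $\Phi_t$ is $\sqrt{51/r}$-Lipschitz. Gaussian concentration gives $\mathbb P(\Phi_t(\gamma)\le1/200)\le e^{-2c_2m}$ for an absolute constant $c_2>0$.

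Choose an absolute constant $K\ge1$ with $\mathbb P(|\gamma_1|\le K)\ge e^{-c_2}$. Put $c_*=1/(8K)$ and $\beta=\Sigma^{1/2}\gamma/K$. Šidák (1967) showed that a centered Gaussian vector lies in a symmetric box with at least the product of the marginal probabilities. Since the diagonal entries of $\Sigma$ are at most $1$, we get $\mathbb P(\beta\in[-1,1]^m)\ge e^{-c_2m}$.

For $i\in A$, the $i$th decision under $\beta$ compares $\langle u_i,\gamma\rangle$ with $-Kh_i/\|v_i\|\in[-1,1]$. Hence $M\Phi_t(\gamma)$ is at most the Hamming distance from the decision vector to $t$.

Take a maximal $M/200$-separated subset of $\mathcal T$. Whenever $\beta$ lies in the cube, some member $t$ of this subset has $\Phi_t(\gamma)\le1/200$. By a union bound, the subset has at least $e^{c_2m}$ members. ∎

**Parameters.** If $k<3\varepsilon^{-2}$, then $N_{\rm fr}\le3N_{\rm opt}$ and Section B.2 suffices. Otherwise, let $m$ be the largest multiple of $200$ that is at most $\min\{(k-1)/2,\ c_1\varepsilon^{-4}\}$. Put
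$$N=\lfloor c_0\sqrt m/\varepsilon^3\rfloor,\qquad a=400\varepsilon .$$
The small constants $c_0$ and $c_1$ will be chosen in that order. For small $\varepsilon$ we have $m\ge\varepsilon^{-2}$, $N\le m^2$ and $N\ge cN_{\rm fr}$. We show that $n\le N/5$ samples do not suffice.

**The population.** Let $x$ be uniform on $[N]$, and take $s$ from Lemma B.1. The outcomes are $y_{\pm b}=\pm s_{xb}$ for $b\in[m]$, and $y_0=\zeta_x$. The $\zeta_x$ are independent uniform signs, fixed before sampling. The class $\Pi$ consists of the $2m$ policies $\mathbb I(\pm s_{xb}=1)$.

Condition on the sample and the learner's coins, so that $g$ is fixed. For $\beta\in[-1,1]^m$, $b\in[m]$ and $u\in[-1,1]$, define the weight
$$w(\beta,b,u)=\sum_{\ell=1}^m\frac{(1+\beta_\ell)e_{+\ell}+(1-\beta_\ell)e_{-\ell}}{2m}+a\,\frac{(1+u)e_{+b}+(1-u)e_{-b}}2 .$$
It has norm $1+a\le2$. Put $D_{xb}=(g_{+b}(x)-g_{-b}(x))/2$ and $D_x=(D_{xb})_b$. Then
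$$\langle w(\beta,b,u),g(x)\rangle=o_{xb}+auD_{xb}+\langle\beta,D_x\rangle/m,\tag{13}$$
where the offset $o_{xb}$ does not depend on $\beta$ or $u$.

**Step 1: optimality forces the score to respond to small changes of weight.** Call $(x,b)$ *good* if $s_{xb}D_{xb}>0$ and $|o_{xb}|\le a|D_{xb}|$.

For $u=\pm1$, the weighted outcome under $w(0,b,u)$ is $aus_{xb}$. If $\mathrm{Gap}_\Pi(g)\le\varepsilon$, the plug-in policy for this weight differs from $\mathbb I(us_{xb}=1)$ on at most a fraction $2\varepsilon/a=1/200$ of the points. If it agrees at $x$ for both values of $u$, then $(x,b)$ is good.

So the learner fails, whatever $\zeta$ is, unless at least $99\%$ of the pairs are good. Assume they are. Then at least $3N/5$ points are absent from the sample and have at most $m/20$ bad indices. Call these points *regular*.

**Step 2: many regular points lie near a common threshold.** For regular $x$, let $\lambda_x>0$ be the $(0.9m)$th largest of the numbers $s_{xb}D_{xb}$. At least $m/20$ indices $b$ are good and have $|D_{xb}|\le\lambda_x$. For each of these, $u\mapsto o_{xb}+auD_{xb}$ has a root in $[-1,1]$. A uniform $u\in[-1,1]$ therefore satisfies
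$$|o_{xb}+auD_{xb}|\le c_*\lambda_x/\sqrt m\tag{14}$$
with probability at least $c_*/(2a\sqrt m)$.

By averaging, we can fix $(b,u)$ such that (14) holds on a set $S$ of regular points of size
$$M\ge\frac{c_*N}{70a\sqrt m}\ge c\,c_0\,\varepsilon^{-4}.\tag{15}$$
Taking $c_1$ small relative to $c_0$ ensures $M\ge2m$.

**Step 3: the plug-in policies are well separated on $S$.** For $x\in S$, put
$$z_x=\frac{D_x}{\lambda_x\sqrt m},\qquad h_x=\frac{\sqrt m\,(o_{xb}+auD_{xb})}{\lambda_x}\in[-c_*,c_*].$$
By (13), the plug-in decision at $x$ under $w(\beta,b,u)$ is $\mathbb I(h_x+\langle\beta,z_x\rangle\ge0)$.

We have $s_{x\ell}z_{x\ell}\ge m^{-1/2}$ for at least $0.9m$ indices $\ell$. A vector within distance $1/5$ of $z_x$ differs from it by $m^{-1/2}$ or more in at most $m/25$ coordinates. It thus agrees strictly in sign with row $x$ of $s$ in at least $0.86m$ coordinates.

By Lemma B.1, fewer than $m\le M/2$ of the $z_x$ lie within $1/5$ of any one subspace of dimension at most $m/100$. So Lemma B.2 applies to the set $\mathcal T$ of plug-in decision vectors on $S$.

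**Step 4: some policy's utility is mispredicted.** The signs $\zeta_S=(\zeta_x)_{x\in S}$ are still independent and uniform.

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014). For $Q$ vectors in $[-1,1]^M$ at pairwise Euclidean distance at least $\rho$, the expected maximum inner product with a uniform sign vector is at least $c\min\{\rho\sqrt{\log Q},\rho^2\}$. Since $M\ge m$, it follows that
$$G=\max_{t\in\mathcal T}|\langle\zeta_S,t\rangle|$$
has mean at least $c\sqrt{Mm}$. By the Efron–Stein inequality its variance is at most $M$. As $m$ is large, Chebyshev's inequality gives $G\ge\frac12\mathbb EG$ with probability at least $1/2$.

Fix the signs outside $S$. For a plug-in policy with decisions $t$ on $S$, the prediction error in objective $0$ has the form $(A+\langle\zeta_S,t\rangle)/N$, where $A$ does not depend on $\zeta_S$. So at least one of $\zeta_S$ and $-\zeta_S$ gives $\mathrm{Err}(g)\ge G/N$. Since $G$ is even in $\zeta_S$, with probability at least $1/4$ we have
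$$\mathrm{Err}(g)\ge\frac{c\sqrt{Mm}}N\ge c\Big(\frac{\sqrt m}{\varepsilon N}\Big)^{1/2}\ge\frac{c\,\varepsilon}{\sqrt{c_0}},$$
using (15). The constants $c$ in this display do not depend on $c_0$ or $c_1$. For small enough $c_0$, the right side exceeds $\varepsilon$.

The learner therefore fails with probability at least $1/4$ on average over $\zeta$, and hence for some fixed $\zeta$. This completes the proof of Theorem 4.3. ∎

Step 4 uses only that the predicted utilities are determined by the sample and the learner's coins. The lower bound thus holds even if the learner may report the utilities of its plug-in policies by any other method.
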